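# On the optimal almost complete rate of robust prediction for a Gaussian functional regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a Brownian regressor and a $b$-Hölder regression function, the kernel M-estimator has the almost complete rate $(\log n)^{-b/2}$ at a typical fixed curve. We show that no method keeps this rate when predicting at a new random curve: in the uniform norm, the optimal rate is then $(\log n)^{-b/6}$. For every infinite-dimensional Gaussian regressor in a separable Banach space, we prove that there is a sharp critical bandwidth and locate it within universal constants. If the small ball exponent satisfies a doubling condition, a nearest neighbour version of the M-estimator has the best rate among all predictors. If this exponent is slowly varying, it also has the best constant. The main tool is a dimension-free two-sided inequality for the mean reciprocal mass of a randomly centred ball.

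## 1 Introduction

Azzedine, Laksaci and Ould-Saïd (2008) extended the robust kernel estimator of Collomb and Härdle (1986) to a functional regressor $X$. At a fixed curve $x$ they obtained the almost complete (a.co.)¹ rate $h^b+\sqrt{\log n/(n\phi_x(h))}$, where $h$ is the bandwidth, $b$ is a Hölder exponent and $\phi_x(h)=\mathbb P(X\in B(x,h))$. In the uniform norm they deduced the rates $(\log n)^{-b/2}$ for Brownian motion and $(\log n)^{-b\delta/2}$ for fractional Brownian motion of parameter $\delta$. Their motivation is prediction, and their simulations use random test curves. It is therefore natural to ask whether the fixed curve can be replaced by the next observation $X_{n+1}$.

The optimality results that we know of do not answer this question. Mas (2012), Chagny and Roche (2016), Meister (2016) and Chowdhury and Chaudhuri (2020) consider errors at a fixed curve or averaged errors. These criteria ignore events of probability near $1/n$, which decide almost complete convergence. The uniform a.co. rates of Ferraty *et al.* (2010) concern a prescribed set of curves with comparable small ball probabilities. On the probabilistic side, Dereich and Lifshits (2005) described the typical size of $\phi_X(h)$, whereas we need its extreme lower tail. The closest results are those of Penrose (1998), on the most isolated point of a normal sample in Euclidean $\mathbb R^d$, and of Grill (1992) and Talagrand (1992), on clustering in Strassen's law. The estimates of the last two authors give the exponent $1/6$ for a different quantity, the distance from a Brownian path to a dilated Cameron–Martin ball.

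We treat Gaussian regressors in an arbitrary norm. For fractional Brownian motion in the uniform norm, the optimal a.co. prediction rate is $(\log n)^{-b\delta/(2\delta+4)}$. With the bandwidth suited to a fixed curve, the estimator is almost surely undefined at infinitely many new curves. Our lower bound applies to all predictors and holds almost surely for a regression function that does not depend on $n$. We also give a law equivalent to the Wiener measure under which no predictor is a.co. consistent for all Hölder functions.

Section 2 describes the model. Section 3 states the theorems and reduces them to lemmas. Comments and examples follow in Sections 4 and 5, and the auxiliary results are proved in the Appendix.

¹ Here $U_n=O(u_n)$ a.co. means that $\sum_n\mathbb P(|U_n|>Cu_n)<\infty$ for some $C$. This implies $\limsup|U_n|/u_n\le C$ almost surely.

## 2 The model

Let $(\mathcal F,\|\cdot\|)$ be a separable Banach space, with closed balls $B(x,r)$. Let $(X_i,Y_i)_{i\ge1}$ be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, and let $\mu$ be the law of $X$. Given a score $\psi$, which we take independent of $x$, the parameter $\theta(x)$ is the zero in $t$ of
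$$\Psi(t,x)=\mathbb E[\psi(Y-t)\mid X=x].$$
The estimator $\widehat\theta_n(x)$ is the solution in $t$ of
$$\sum_{i=1}^nK\big(\|x-X_i\|/h_n\big)\,\psi(Y_i-t)=0. \tag{1}$$
Under the hypotheses below, (1) has a unique solution exactly when $B(x,h_n)$ contains one of $X_1,\dots,X_n$. The prediction error is
$$\Delta_n=|\widehat\theta_n(X_{n+1})-\theta(X_{n+1})|,$$
with $\Delta_n=\infty$ when the ball contains no observation.

A *predictor* $T_n$ is any measurable real function of $(X_i,Y_i)_{i\le n}$ and $X_{n+1}$. Lower bounds are proved in the location model
$$Y=\theta(X)+\varepsilon,\qquad \varepsilon\text{ independent of }X. \tag{2}$$
The predictor may depend on the laws of $X$ and $\varepsilon$, and $\varepsilon=0$ is allowed.

## 3 Main results

Let $X'$ be an independent copy of $X$. Define the small ball exponent and the weak variance by
$$S(r)=-\log\mathbb P(\|X-X'\|\le r),\qquad \sigma^2=\sup\{\mathbb E\,\lambda(X)^2:\lambda\in\mathcal F^*,\ \|\lambda\|\le1\}.$$
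We use the following hypotheses.

**(H1)** $X$ is centred Gaussian and is not concentrated on a finite-dimensional subspace.

**(H2)** $|\theta(x)-\theta(y)|\le L\|x-y\|^b$ for all $x,y$, where $L>0$ and $0<b\le1$.

**(H3)** $\psi$ is bounded, continuous and strictly increasing, with $\psi(0)=0$. For some $C_1>0$, $|\Psi(\theta(x)+t,x)|\ge C_1|t|$ for all $x$ and all $|t|\le1$.

**(H4)** $C_2\mathbb 1_{[0,1]}\le K\le C_3\mathbb 1_{[0,1]}$ for some $C_2,C_3>0$.

**(H5)** For some $D\ge1$, $S(r/2)\le D\,S(r)$ for all small $r$.

**(H5′)** $S(r/2)/S(r)\to1$ as $r\to0$, that is, $S$ is slowly varying.

Under (H1), $S(r)=-\log\mathbb P(\|X\|\le r/\sqrt2)$ is positive, finite, convex and nonincreasing. For $n\ge3$, define the *critical radius* $r_n$ and the number $\rho_n>0$ by
$$r_n=\inf\Big\{r>0:\ \mathbb P\big(\phi_X(r)\le\tfrac1n\big)\le\tfrac1n\Big\},\qquad \rho_n\sqrt{2\log n}=2\sigma S(\rho_n). \tag{3}$$
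Note that $\rho_n\to0$, and that $\rho_n$ involves only centred balls.

**Theorem 1** *Under (H1),*
$$\frac\pi4\le\liminf\frac{r_n}{\rho_n}\le\limsup\frac{r_n}{\rho_n}\le2 .$$
*If $S$ is regularly varying at zero with index $-\alpha<0$, the two constants can be replaced by $(\pi/4)^{\alpha/(1+\alpha)}$ and $(1+\alpha)\alpha^{-\alpha/(1+\alpha)}$. Under (H5′), $r_n\sim\rho_n$.*

**Theorem 2** *Assume (H1)–(H4), and let $\epsilon>0$.*

*(a) If $h_n\to0$ is deterministic and $\liminf h_n/r_n>1$, then $\sum_n\mathbb P(\Delta_n>(1+\epsilon)Lh_n^b)<\infty$.*

*(b) If, for large $n$, $h_n$ is the distance from $X_{n+1}$ to its $k_n$-th nearest neighbour among $X_1,\dots,X_n$, with $k_n=\lceil\log^3n\rceil$, then $\sum_n\mathbb P(\Delta_n>(1+\epsilon)Lr_n^b)<\infty$.*

*(c) If $h_n$ is deterministic and $\limsup h_n/r_n<1$, then almost surely $\widehat\theta_n(X_{n+1})$ is undefined for infinitely many $n$.*

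**Theorem 3** *Assume (H1) and (H5). There is $c=c(b,D)>0$ with the following property. For every law of $\varepsilon$ and every sequence of predictors $(T_n)$, there is a bounded function $\theta$ satisfying (H2) such that, in model (2),*
$$\limsup_{n\to\infty}\frac{|T_n-\theta(X_{n+1})|}{r_n^b}\ge cL\qquad\text{almost surely.}$$
*Under (H5′), this holds with $c=1$.*

Thus the estimator of Theorem 2(b), which uses no knowledge of $\mu$, $b$ or $L$, has the optimal a.co. rate under (H5) and the optimal constant under (H5′). All three theorems rest on the following inequality.

**Proposition 4** *For every centred Gaussian vector in a separable Banach space and every $r>0$,*
$$\frac1{\mathbb P(\|X-X'\|\le4r/\pi)^2}\ \le\ \mathbb E\,\frac1{\phi_X(r)}\ \le\ \frac1{\mathbb P(\|X-X'\|\le r)^2}. \tag{4}$$

We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Define $t_n$ by $\bar\Phi(t_n)=1/n$, so that $t_n\sim\sqrt{2\log n}$.

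**Proof of Theorem 1.** The two sides of (4) lead to the two inequalities of the next lemma.

**Lemma 3.1** *Under (H1), $r_n$ is nonincreasing, $r_n\to0$ and $t_nr_n/\log t_n\to\infty$. Moreover, with $\tilde r_n=r_n+2\sigma/t_n$,*
$$r_n\le r+\frac{2\sigma S(r)}{t_n}\quad\text{for all }r>0,\qquad 2\sigma S(4\tilde r_n/\pi)\le(1+o(1))\,t_n\tilde r_n .$$

By (3), $2\sigma S(\rho_n)\sim t_n\rho_n$. For fixed $y>0$, the first inequality with $r=y\rho_n$ gives
$$r_n/\rho_n\le y+(1+o(1))\,S(y\rho_n)/S(\rho_n).$$
Taking $y=1$ gives the constant $2$. Under regular variation of index $-\alpha\le0$, take the infimum of $y+y^{-\alpha}$ over $y>0$.

Next suppose that $\liminf r_n/\rho_n<y$. Since $\tilde r_n\sim r_n$, the second inequality gives, along a subsequence,
$$S(4y\rho_n/\pi)/S(\rho_n)\le y+o(1).$$
This is impossible for $y=\pi/4$. Under regular variation it forces $(4y/\pi)^{-\alpha}\le y$, that is, $y\ge(\pi/4)^{\alpha/(1+\alpha)}$. The case $\alpha=0$ is (H5′). ∎

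**Proof of Theorem 2.** Let $N_n(h)$ be the number of indices $i\le n$ with $X_i\in B(X_{n+1},h)$. We need two lemmas.

**Lemma 3.2** *Assume (H1), and fix $\epsilon\in(0,1)$ and $k>0$. For all large $n$,*
$$\mathbb P\Big(n\phi_X((1+\epsilon)r_n)\le\log^kn\Big)\le\frac1{n\log^kn},\qquad \mathbb P\Big(n\phi_X((1-\epsilon)r_n)\le\frac1{\log^kn}\Big)\ge\frac{\log^kn}n .$$

**Lemma 3.3** *Assume (H2)–(H4). There is $C>0$ such that, for every $0<u\le1$ and every bandwidth $h_n$ depending only on $X_1,\dots,X_{n+1}$,*
$$\mathbb P(\Delta_n>Lh_n^b+u\mid X_1,\dots,X_{n+1})\le2\exp\big(-CN_n(h_n)u^2\big).$$

A binomial variable of mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. Conditioning on $X_{n+1}$ and using Lemma 3.2 with $k=4$, we get
$$\sum_n\mathbb P\big(N_n((1+\epsilon')r_n)<k_n\big)<\infty\qquad\text{for every }\epsilon'>0. \tag{5}$$
By Lemma 3.1, $k_nr_n^{2b}\ge\log^2n$ for large $n$. Part (a) now follows from (5) and Lemma 3.3 with $u=\epsilon Lh_n^b$.

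In part (b) we always have $N_n(h_n)\ge k_n$. By (5), $h_n\le(1+\epsilon/2)r_n$ outside events with summable probabilities. It remains to apply Lemma 3.3 with $u=\epsilon Lr_n^b/2$.

For (c), choose $\epsilon\in(0,1)$ with $h_m\le(1-\epsilon)r_m$ for large $m$. Fix a large $n$ and put $r=(1-\epsilon)r_n$. Since $\mu$ has no atoms, Lemma 3.2 provides a Borel set $A$ with $\mu(A)=(\log n)/n$ on which $\phi_x(r)\le1/(n\log n)$. Let $\tau$ be the first $m>n$ with $X_m\in A$. Then $\mathbb P(\tau>2n)\le1/n$.

Given $\tau=m\le2n$ and $X_m$, each earlier curve has law $\mu$ or $\mu(\cdot\mid A^c)\le2\mu$. Hence $B(X_m,r)$ contains an earlier curve with conditional probability at most $4/\log n$. Also $h_{m-1}\le r$, because $(r_n)$ is nonincreasing. Therefore
$$\mathbb P\big(N_j(h_j)=0\text{ for some }j\ge n\big)\to1,$$
which proves (c). ∎

**Proof of Theorem 3.** The supremum defining $\sigma$ is attained. Fix $\ell\in\mathcal F^*$ with $\|\ell\|=1/\sigma$ and $\ell(X)\sim N(0,1)$. Put $\kappa=2+2^{1/b}$ and $A^w=\{x:\operatorname{dist}(x,A)<w\}$.

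A *$w$-system* is a finite family of bounded Borel sets $A_i$ of positive measure whose mutual distances are at least $\kappa w$. Its *weight* is $\sum_i\mu(A_i)/\mu(A_i^w)$.

**Lemma 3.4** *Under (H1) and (H5), there is $c_0=c_0(b,D)>0$ such that, for all large $n$ and $w=c_0r_n$, there is a $w$-system of weight at least $1$ with $A_i^w\subset\{\ell\ge\sqrt{2\log n}\}$ for every $i$. Under (H5′), any $c_0\in(0,1)$ may be used.*

**Lemma 3.5** *Let $\mu$ be any law on $\mathcal F$. Let $A_1,A_2,\dots$ be Borel sets of positive measure, and let $0<w_i\le1$ satisfy*
$$\operatorname{dist}(A_i,A_j)\ge\kappa\max(w_i,w_j)\quad(i\ne j),\qquad\sum_i\frac{\mu(A_i)}{\mu(A_i^{w_i})}=\infty .$$
*Let $\tau_i$ be the first $m$ with $X_m\in A_i^{w_i}$. For every law of $\varepsilon$ and every $(T_n)$, there is a bounded $\theta$ satisfying (H2) such that, almost surely in model (2), $|T_{\tau_i-1}-\theta(X_{\tau_i})|\ge Lw_i^b$ for infinitely many $i$.*

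Let $c_k=c_0$ under (H5), and let $c_k\in(0,1)$ increase to $1$ under (H5′). Using Lemma 3.4, choose inductively integers $n_k\uparrow\infty$ and $c_kr_{n_k}$-systems of weight at least $1$. We take $n_k$ so large that:

- $c_kr_{n_k}\le1$;
- $n_k\bar\Phi(\sqrt{2\log n_k})\le2^{-k}$;
- the half-space $\{\ell\ge\sqrt{2\log n_k}\}$ is at distance at least $\kappa$ from all sets of the earlier systems.

Lemma 3.5 applies to the union of these systems. By the Borel–Cantelli lemma, almost surely for all large $k$, none of $X_1,\dots,X_{n_k}$ lies in the $k$-th half-space. For a set $A_i$ of the $k$-th system we then have $\tau_i-1\ge n_k$, and so $w_i\ge c_kr_{\tau_i-1}$. Each system is finite, so the errors given by Lemma 3.5 occur in infinitely many systems. The theorem follows with $c=\lim c_k^b$. ∎

## 4 Comments

1. *Remarks on the hypotheses.* Azzedine *et al.* (2008) ask that $\psi$ be bounded and that $|\psi'|$ be bounded away from zero on $\mathbb R$. No function has both properties, so (H3) uses a local condition on $\Psi$ instead. It holds in model (2) with $\psi=\arctan$ and any symmetric error law, without moment assumptions. With this score, (H2) implies their Hölder condition on $\Psi$. Conversely, under (H3), their condition imposed on all of $\mathcal F$ implies (H2) for nearby pairs, which is all that Theorem 2 uses.

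2. *Remarks on the mode of convergence.* The loss of rate comes from summability. For Brownian motion in the uniform norm and $h_n=\eta(\log n)^{-1/2}$, Markov's inequality, (4) and Lemma 3.3 give
$$\mathbb P(\Delta_n>2Lh_n^b)\le n^{-1+\pi^2/(2\eta^2)+o(1)}.$$
So the fixed-curve rate survives with failure probability $O(n^{-\gamma})$ for every $\gamma<1$. Theorem 3 shows that no method achieves it with summable failure probabilities.

3. *Remarks on the functional variable.* Smooth curves help very little. By Lemma 3.1, $r_n\sqrt{\log n}/\log\log n\to\infty$ for every law satisfying (H1), however fast the convergence at a fixed curve may be.

4. *Remarks on the methods.* The upper bound in (4) is a consequence of the Laplace transform inequality of Nakamura and Tsuji (2024). The lower bound is a Gaussian counterpart of the Bourgain–Milman inequality. Its proof follows the Bergman kernel approach of Nazarov (2012), as developed by Błocki (2014) and Berndtsson (2020), with the monotonicity argument used by Berndtsson and Lempert (2016). The additional step here is to keep a rotation-invariant Gaussian weight while deforming the domain. The usual loss, exponential in the dimension, then becomes a dilation by $4/\pi$. The construction in Lemma 3.4 is the random fragmentation used by Naor and Tao (2012). Bumps with random signs are classical in individual lower bounds (Györfi *et al.*, 2002, Chapter 3).

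5. *Remarks on what is left open.* The optimal constant is determined only under (H5′), which excludes Brownian motion. Without (H5), Theorems 1 and 2 still hold, but we make no claim about other predictors.

## 5 Examples

Here $\mathcal F=C[0,1]$ with the uniform norm, so that $\sigma^2=\max_t\operatorname{Var}X(t)$. The small ball estimates in the first two examples can be found in Li and Shao (2001).

**Brownian motion.** We have $\sigma=1$ and $S(r)\sim\pi^2/(4r^2)$, so $\rho_n\sim2^{-1/2}\pi^{2/3}(\log n)^{-1/6}$. Theorem 1 with $\alpha=2$ gives, for large $n$,
$$1.29\,(\log n)^{-1/6}\le r_n\le2.87\,(\log n)^{-1/6}.$$
The optimal a.co. prediction rate is $(\log n)^{-b/6}$. Theorem 2(c) applies to $h_n=\eta(\log n)^{-1/2}$ for every $\eta$.

**Fractional Brownian motion.** Let $\mathbb E(X(t)-X(s))^2=|t-s|^\delta$ with $0<\delta<2$. Then $S(r)\asymp r^{-2/\delta}$, so (H5) holds and the optimal rate is $(\log n)^{-b\delta/(2\delta+4)}$.

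**Analytic curves.** Let $X(t)=\sum_{j\ge1}q^j\xi_j\cos(\pi jt)$, where $0<q<1$ and the $\xi_j$ are independent standard normal variables. Then $\sigma^2=q^2/(1-q^2)$ and
$$\prod_j\mathbb P\Big(q^j|\xi_j|\le\frac r{j(j+1)}\Big)\le\mathbb P(\|X\|\le r)\le\prod_j\mathbb P(q^j|\xi_j|\le2r).$$
Taking logarithms gives $S(r)\sim\log^2(1/r)/(2\log(1/q))$. Hence (H5′) holds, and the optimal error, constant included, is $Lr_n^b$ with
$$r_n\sim\frac{\sigma(\log\log n)^2}{4\log(1/q)\sqrt{2\log n}} .$$

**A law equivalent to the Wiener measure.** Let $X(t)=W(t)+\xi t$, where $W$ is a Brownian motion and $\xi$ is independent of $W$ with density $e^{-|u|}/2$. By the Cameron–Martin theorem, the law of $X$ is equivalent to the Wiener measure. The density $p$ of $X(1)$ satisfies $p(u)\le e^{|u-u'|}p(u')$. Put
$$A_i=\{x:\ 0\le x(1)-i(\kappa+1)\le1\},\qquad w_i=1.$$
Then $\mu(A_i)/\mu(A_i^1)\ge1/(1+2e)$, and Lemma 3.5 applies. For every sequence of predictors there is thus a bounded $\theta$ satisfying (H2) for which, almost surely, the error is at least $L$ infinitely often.

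## 6 Appendix

We use the following standard facts (see Bogachev, 1998). Let $U$ be the unit ball of the Cameron–Martin space, so that $U\subset B(0,\sigma)$. If $\mu(A)\ge\Phi(a)$ and $s\ge0$, then every Borel set containing $A+sU$ has measure at least $\Phi(a+s)$, by Gaussian isoperimetry. Also $\mu(A+y)\ge\Phi(a-s)$ for $y\in sU$, by the shift inequality of Kuelbs and Li (1998). For $x$ in the support of $\mu$, the function $r\mapsto\log\phi_x(r)$ is finite and concave.

With $\ell$ as in Section 3, put $v=\mathbb E[\ell(X)X]$. Then $\ell(v)=1$, the variable $\ell(X)$ is independent of $X-\ell(X)v$, and
$$\mu(A+av)=e^{-a^2/2}\int_Ae^{-a\ell}\,d\mu\qquad(a\in\mathbb R). \tag{6}$$
Finally, with $g=\Phi'$,
$$\bar\Phi(t+s)\le e^{-st}\bar\Phi(t),\qquad g(t)\le(1+t)\bar\Phi(t)\qquad(s,t\ge0). \tag{7}$$

**Proof of Proposition 4**

*Step 1: reduction.* We may assume that $X$ is not almost surely zero. Write $\|x\|=\sup_j|\lambda_j(x)|$ with a sequence $\lambda_j\in\mathcal F^*$. The closed balls of the seminorms $\max_{j\le m}|\lambda_j|$ decrease to those of $\|\cdot\|$. By monotone convergence, it suffices to prove (4) for these seminorms, with $m$ large.

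The vector $(\lambda_j(X)/r)_{j\le m}$ has the law of $(\langle a_j,G\rangle)_{j\le m}$, where $G$ is standard normal in some $\mathbb R^d$ and the $a_j$ span $\mathbb R^d$. Put
$$M=\{y:\max_j|\langle a_j,y\rangle|<1\},\qquad f(y)=\mathbb 1_M(y)e^{-|y|^2/2},\qquad\mathfrak Lf(x)=\int e^{\langle x,y\rangle}f(y)\,dy .$$
Since $\mathbb P(G\in x+M)=(2\pi)^{-d/2}e^{-|x|^2/2}\mathfrak Lf(x)$, the middle term of (4) equals
$$I=\int_{\mathbb R^d}\frac{dx}{\mathfrak Lf(x)} .$$
With $\gamma=N(0,2\,\mathrm{Id})$, we must show that $\gamma(\frac4\pi M)^{-2}\le I\le\gamma(M)^{-2}$.

*Step 2: upper bound.* Corollary 1.6 of Nakamura and Tsuji (2024), with exponents $1/2$ and $-1$, states that every even $f\ge0$ with $0<\int\sqrt f<\infty$ satisfies
$$\Big(\int\sqrt f\Big)^2\int\frac{dx}{\mathfrak Lf(x)}\le(4\pi)^d .$$
Here $\int\sqrt f=(4\pi)^{d/2}\gamma(M)$, so $I\le\gamma(M)^{-2}$.

*Step 3: a holomorphic function of small norm.* Let $\nu=\gamma\otimes\gamma$, which has density $(4\pi)^{-d}e^{-|z|^2/4}$ on $\mathbb C^d$. Let $\zeta_j(z)=\frac\pi4\langle a_j,z\rangle$, extended complex linearly, and let
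$$\Omega=\mathbb R^d+iM=\{z:\max_j|\operatorname{Im}\zeta_j(z)|<\pi/4\}.$$
The function $\tanh$ maps the strip $|\operatorname{Im}\zeta|<\pi/4$ into the open unit disc. Consider
$$\mathcal D=\Big\{(\tau,z)\in\mathbb C\times\mathbb C^d:\ |\tau|<1,\ \tau z\in\Omega,\ \max_j\Big|\frac{\tanh(\tau\zeta_j(z))}\tau\Big|<1\Big\},$$
where the quotient is $\zeta_j(z)$ at $\tau=0$. The first two conditions define a pseudoconvex open set, on which these quotients are holomorphic. Hence $\mathcal D$ is pseudoconvex. Each slice $\mathcal D_\tau$, $|\tau|<1$, contains $0$. Set
$$k(\tau)=\sup\Big\{|F(0)|^2:\ F\text{ holomorphic on }\mathcal D_\tau,\ \int_{\mathcal D_\tau}|F|^2d\nu\le1\Big\}.$$

Theorem 1.1 of Berndtsson (2006) states that, for a pseudoconvex domain and a weight $e^{-\chi}$ with $\chi$ plurisubharmonic, the logarithm of the diagonal weighted Bergman kernel of the slices is plurisubharmonic or identically $-\infty$. Apply it with $\chi=|z|^2/4$ to the component of $\mathcal D$ containing the points $(\tau,0)$. Since $k\ge1$, it shows that $\log k$ is subharmonic on the unit disc.

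We have $\mathcal D_{e^{i\vartheta}\tau}=e^{-i\vartheta}\mathcal D_\tau$, and $\nu$ is rotation invariant. So $k$ is radial, and the sub-mean inequality gives
$$k(\tau)\ge k(0)\ge1/\nu(\mathcal D_0).$$
For $0<\tau<1$ there is therefore a holomorphic $F_\tau$ on $\mathcal D_\tau$ with $F_\tau(0)=1$ and $\int_{\mathcal D_\tau}|F_\tau|^2d\nu\le\nu(\mathcal D_0)$. Every compact subset of $\Omega$ lies in $\mathcal D_\tau$ for $\tau$ close to $1$. Montel's theorem and Fatou's lemma now give a holomorphic $F$ on $\Omega$ with
$$F(0)=1,\qquad\int_\Omega|F|^2d\nu\le\nu(\mathcal D_0).$$

*Step 4: lower bound.* Put $H(z)=F(z)\exp(-\sum_kz_k^2/8)$. For $z=x+iy\in\Omega$ we have $|H(z)|^2f(y)=|F(z)|^2e^{-|z|^2/4}$. As $f$ is bounded below on the bounded set $M$, the function $H$ is square integrable on $\Omega$.

By the Paley–Wiener theorem for tubes (see Mastrantonis and Rubinstein, 2022, Section 3.1), $H(z)=\int e^{i\langle z,\xi\rangle}u(\xi)\,d\xi$ for some $u$. Plancherel's formula and the evenness of $f$ give
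$$(2\pi)^d\int|u(\xi)|^2\,\mathfrak Lf(2\xi)\,d\xi=\int_\Omega|H|^2f(y)\,dx\,dy\le(4\pi)^d\nu(\mathcal D_0).$$
By the Cauchy–Schwarz inequality,
$$1=|H(0)|^2\le2^d\nu(\mathcal D_0)\int\frac{d\xi}{\mathfrak Lf(2\xi)}=\nu(\mathcal D_0)\,I .$$
Finally, $\mathcal D_0=\{\max_j|\zeta_j|<1\}\subset\frac4\pi M+i\frac4\pi M$, so $\nu(\mathcal D_0)\le\gamma(\frac4\pi M)^2$. ∎

**Proof of Lemma 3.1**

*Step 1: two comparison rules.* Put $Q(r,t)=\mathbb P(\phi_X(r)\le\bar\Phi(t))$. For $s\ge0$,
$$Q(r+\sigma s,t)\le Q(r,t+s), \tag{8}$$
$$Q(r,t)\le\bar\Phi(a)\ \Longrightarrow\ Q(r,t+s)\le\bar\Phi(a+s). \tag{9}$$
Indeed, $B(x,r+\sigma s)\supset B(x,r)+sU$. By isoperimetry, $\phi_x(r)>\bar\Phi(t+s)$ therefore implies $\phi_x(r+\sigma s)>\bar\Phi(t)$, which is (8). For (9), the set $A=\{x:\phi_x(r)>\bar\Phi(t)\}$ has measure at least $\Phi(a)$. The shift inequality gives $\phi_x(r)>\bar\Phi(t+s)$ on $A+sU$, and we apply isoperimetry to $A$.

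By (9) and the definition of $r_n$,
$$Q(r,z)\le\bar\Phi(z)\qquad\text{for all }r>r_n\text{ and }z\ge t_n. \tag{10}$$
In particular $r_{n+1}\le r_n$. By (8), Markov's inequality, (4) and (7),
$$Q(r+\sigma s,t_n)\le\bar\Phi(t_n+s)\,e^{2S(r)}\le n^{-1}e^{2S(r)-st_n}.$$
Taking $s=2S(r)/t_n$ proves the first inequality of the lemma. As $r$ is arbitrary, $r_n\to0$.

*Step 2: a reverse Markov inequality.* Let $t\ge0$, $u=\bar\Phi(t)$ and $\eta=r/\sigma$. We claim that
$$\mathbb E\Big[\frac1{\phi_X(r)};\ \phi_X(r)>u\Big]\le(1+t+\eta)^2e^{\eta(t+\eta)}\,\frac{Q(r,t)}u . \tag{11}$$
Put $Z=\ell(X)$ and condition on $X-Zv=y$, where $\ell(y)=0$. By (6),
$$p(z):=\phi_{y+zv}(r)=e^{-z^2/2}\int_{B(y,r)}e^{-z\ell}\,d\mu .$$
Suppose that $J=\{z\ge0:p(z)>u\}$ is nonempty, and let $z_*=\sup J$. Since $B(y+zv,r)\subset\{\ell\ge z-\eta\}$, we have $z_*\le t+\eta$. By continuity, $p(z_*)=u$.

On $B(y,r)$ we have $|\ell|\le\eta$. Together with (7), this gives for $0\le z\le z_*$
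$$\frac{g(z)}{p(z)}\le e^{\eta z_*}\frac{g(z_*)}{p(z_*)}\le e^{\eta z_*}(1+z_*)\frac{\bar\Phi(z_*)}u .$$
Integrate over $J\subset[0,z_*]$ and use $\bar\Phi(z_*)\le\mathbb P(Z\ge0,\ p(Z)\le u)$. The same argument applies to $z\le0$. Adding the two bounds and averaging over $y$ proves (11).

*Step 3: conclusion.* Take $t=t_n$, $u=1/n$ and $r=\tilde r_n$. For $z\ge t$, (8), (10) and (7) give
$$Q(r,z)\le Q(r_n+\sigma/t,\ z+1/t)\le e^{-z/t}\bar\Phi(z).$$
Consequently
$$\mathbb E\Big[\frac1{\phi_X(r)};\ \phi_X(r)\le u\Big]=\frac{Q(r,t)}u+\int_t^\infty\frac{Q(r,z)g(z)}{\bar\Phi(z)^2}\,dz\le1+\int_0^\infty(1+z)e^{-z/t}dz=1+t+t^2 .$$
Add (11), in which $Q(r,t)\le u$ and $\eta\to0$. The lower bound in (4) then yields, for large $n$,
$$2S(4\tilde r_n/\pi)\le t_n\tilde r_n/\sigma+3\log t_n. \tag{12}$$

By (H1), for every $m$ there are $m$ continuous linear functionals of $X$ that are independent standard normal variables. Hence $\mathbb P(\|X\|\le r)=O(r^m)$ for every $m$, that is, $S(r)/\log(1/r)\to\infty$.

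If $t_nr_n=O(\log t_n)$ along a subsequence, then (12) would give $S(t_n^{-1/2})=O(\log t_n)$ along it, a contradiction. So $t_nr_n/\log t_n\to\infty$. The last term of (12) is therefore negligible, which proves the second inequality of the lemma. ∎

**Proof of Lemma 3.2**

Let $s=\epsilon r_n/(3\sigma)$. By Lemma 3.1, $s\to0$ and $st_n/\log\log n\to\infty$. By (7), for large $n$,
$$n\bar\Phi(t_n+s)\le1/\log^kn,\qquad n\bar\Phi(t_n-s)\ge\log^kn .$$
The first claim follows, since (8) and (10) give
$$Q(r_n+3\sigma s,\ t_n-s)\le Q(r_n+\sigma s,\ t_n+s)\le\bar\Phi(t_n+s).$$
For the second, (8) and the definition of $r_n$ give
$$Q(r_n-3\sigma s,\ t_n+2s)\ge Q(r_n-\sigma s,\ t_n)>\bar\Phi(t_n).$$
By the contrapositive of (9), $Q(r_n-3\sigma s,\ t_n+s)>\bar\Phi(t_n-s)$. ∎

**Proof of Lemma 3.3**

Condition on the curves. We may assume that $N=N_n(h_n)\ge1$. Put $t=\theta(X_{n+1})+Lh_n^b+u$. For $X_i\in B(X_{n+1},h_n)$, (H2) gives $t\ge\theta(X_i)+u$, so $\Psi(t,X_i)\le-C_1u$ by (H3).

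At this $t$, the left side of (1) is a sum of $N$ independent terms bounded in modulus by $C_3\|\psi\|_\infty$, and its mean is at most $-C_1C_2Nu$. It is positive whenever $\widehat\theta_n(X_{n+1})>t$. By Hoeffding's inequality this has probability at most $e^{-CNu^2}$. The lower deviation is treated in the same way. ∎

**Proof of Lemma 3.4**

*Step 1: random fragmentation.* Let $s,w>0$ and $R=s+\kappa w$. Put
$$V=\mathbb E\,\frac{\phi_X(s)}{\phi_X(R)\,\phi_X(2s+w)},$$
which is finite by (4). Draw $Z_1,Z_2,\dots$ independently from $\mu$ and set
$$A_i=B(Z_i,s)\setminus\bigcup_{j<i}B(Z_j,R).$$
These sets are at mutual distance at least $R-s=\kappa w$.

A point $x$ of the support belongs to $\bigcup_iA_i$ exactly when the first $Z_i$ falling in $B(x,R)$ falls in $B(x,s)$. This has probability $\phi_x(s)/\phi_x(R)$. Moreover, $A_i^w\subset B(x,2s+w)$ for $x\in A_i$. After discarding null sets, we thus have
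$$\sum_i\frac{\mu(A_i)}{\mu(A_i^w)}\ge\int_{\bigcup_iA_i}\frac{\mu(dx)}{\phi_x(2s+w)},$$
and the right side has expectation $V$. Some realization therefore contains a finite subfamily of weight at least $V/2$. Split this subfamily according to the sign of $\ell(Z_i)$, and reflect through the origin if necessary. We obtain a $w$-system of weight at least $V/4$ with $\ell(Z_i)\ge0$ for all $i$.

*Step 2: translation.* Translate the system by $av$, where $a=\sqrt{2\log n}+1$. If $s+w\le\sigma$, the translated sets $A_i^w$ lie in $\{\ell\ge\sqrt{2\log n}\}$. We have $\ell\le\ell(Z_i)+s/\sigma$ on $A_i$ and $\ell\ge\ell(Z_i)-(s+w)/\sigma$ on $A_i^w$. By (6), the new weight is at least
$$\tfrac14\,V\exp\big(-a(2s+w)/\sigma\big). \tag{13}$$
Write $\rho=\rho_n$. By (3), $a\rho/\sigma\sim2S(\rho)\to\infty$. Note also that decreasing $w$ preserves a system and does not decrease its weight.

*Step 3: the case (H5).* Take $s=\rho/20$ and $w=\beta s$, with $\beta=1/(8\kappa D^6)$. By concavity,
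$$\log\phi_x(R)-\log\phi_x(s)\le2\kappa\beta\big(\log\phi_x(s)-\log\phi_x(s/2)\big)\le-2\kappa\beta\log\phi_x(s/2).$$
Jensen's inequality, the identity $\mathbb E\phi_X(r)=e^{-S(r)}$ and (4) give $S(r)\le-\mathbb E\log\phi_X(r)\le2S(r)$. Applying Jensen's inequality to $V$, we get for large $n$
$$\log V\ge S(3s)-4\kappa\beta S(s/2)\ge S(\rho)-4\kappa\beta D^6S(\rho)=S(\rho)/2 .$$
On the other hand, $a(2s+w)/\sigma\le(0.3+o(1))S(\rho)$. Hence (13) tends to infinity. By Theorem 1, $r_n\le3\rho$ for large $n$, so we may take $c_0=\beta/60$.

*Step 4: the case (H5′).* Let $0<\epsilon<1/4$, and take $s=\epsilon\rho$ and $w=(1-3\epsilon)\rho$. Then $2s+w\le R$. The Cauchy–Schwarz inequality and both sides of (4) give
$$V\ge\mathbb E\frac{\phi_X(s)}{\phi_X(R)^2}\ge\frac{\big(\mathbb E[1/\phi_X(R)]\big)^2}{\mathbb E[1/\phi_X(s)]}\ge e^{4S(4R/\pi)-2S(s)}=e^{(2+o(1))S(\rho)} .$$
Now $a(2s+w)/\sigma=(2-2\epsilon+o(1))S(\rho)$, so (13) again tends to infinity. Since $r_n\sim\rho$ and $\epsilon$ is arbitrary, every $c_0<1$ is admissible. ∎

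**Proof of Lemma 3.5**

Let $\omega_1,\omega_2,\dots$ be independent symmetric signs, independent of the curves and the errors. Put
$$\theta_\omega(x)=L\sum_i\omega_i\big(w_i^b-\operatorname{dist}(x,A_i)^b\big)_+ .$$
The $i$-th term satisfies (H2) and vanishes outside $A_i^{w_i}$, and these sets are disjoint. If $x\in A_i^{w_i}$ and $y\in A_j^{w_j}$ with $i\ne j$, put $w=\max(w_i,w_j)$. Then $\|x-y\|\ge2^{1/b}w$, so
$$|\theta_\omega(x)-\theta_\omega(y)|\le2Lw^b\le L\|x-y\|^b.$$
Hence $\theta_\omega$ satisfies (H2), and $|\theta_\omega|\le L$.

Label each $X_m$ by the set $A_i^{w_i}$ that contains it, if any. The times $\tau_i$ are almost surely finite, distinct and determined by the labels. Given the labels, the events $\{X_{\tau_i}\in A_i\}$ are independent, with probabilities $\mu(A_i)/\mu(A_i^{w_i})$. By the Borel–Cantelli lemma, infinitely many of them occur almost surely.

Fix such a realization of the curves, fix the errors, and list the corresponding indices in increasing order of $\tau_i$. The data before time $\tau_i$ depend only on the signs $\omega_j$ with $\tau_j<\tau_i$, whereas $\theta_\omega(X_{\tau_i})=\omega_iLw_i^b$. Given those earlier signs, the event
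$$|T_{\tau_i-1}-\theta_\omega(X_{\tau_i})|\ge Lw_i^b$$
therefore has probability at least $1/2$. The earlier events of this kind are determined by the same signs. It follows that infinitely many of these events occur almost surely. By Fubini's theorem, the conclusion holds with $\theta=\theta_\omega$ for almost every $\omega$. ∎
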